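# Near Instance-Optimal Estimation of Monotone Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monotone single-index model, the probability of a positive label is an unknown nondecreasing function, the link, of an unknown linear projection of the features. For regular links, the projection direction can be estimated at rate $n^{-1/2}$. When the link jumps, is singular, or reaches zero abruptly, the Fisher information is infinite, and the classical theory does not give the optimal rate. In this paper, we determine that rate for each link, with no smoothness assumption on a window inside the design, up to a factor $\sqrt{\log n}$. It equals $(nJ(n))^{-1/2}$, where $J$ is an explicit finite-resolution version of the Fisher information. One estimator, which knows neither the link nor the feature density, attains it for all links at once. No estimator does better, even when given the link up to a bi-Lipschitz change of variable. We draw two consequences. The optimal rate in the infinite-information example left open by Groeneboom and Hendrickx is exactly $(n\log n)^{-1/2}$. The worst-case price of not knowing the link is a factor $n^{1/6}$, up to logarithms.

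## 1 Introduction

Many classifiers compute a linear score and pass it through a monotone function. When this function is unknown, we obtain the **monotone single-index model**
$$\mathbb P(Y=1\mid X)=\psi(\langle\alpha,X\rangle).$$
It is studied in learning theory (Kalai & Sastry, 2009; Kakade et al., 2011), in econometrics as the binary choice model (Cosslett, 1983), and in survival analysis as current status regression (Murphy et al., 1999). In the last two settings, $\psi$ is the distribution function of a latent error, so any monotone function can occur.

We focus on estimating the **direction** $\alpha$. Joint least squares has error $O_P(n^{-1/3})$ (Balabdaoui et al., 2019a). Under regularity conditions, the rate $n^{-1/2}$ is reached by rank correlation (Han, 1987; Sherman, 1993), kernel likelihoods (Klein & Spady, 1993) and score equations built on isotonic regression (Groeneboom & Hendrickx, 2018; Balabdaoui et al., 2019b). This rate is optimal when the Fisher information is finite.

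Finite information is a real restriction. It already fails for uniformly distributed errors. Groeneboom & Hendrickx (2018, Remark 2.1 of the arXiv version) report simulations that suggest a faster rate in that case, and leave the theory of infinite-information models open. Faster rates are known for parametric families with a given singularity (Ibragimov & Has'minskii, 1981) and for links that jump across a given level (Massart & Nédélec, 2006). To our knowledge, no result identifies the optimal rate for a general unknown link.

The closest work concerns one-dimensional location estimation. Gupta et al. (2022, 2023) give finite-sample bounds in terms of the Fisher information of a smoothed density. Kao et al. (2024) adapt to rates faster than $n^{-1/2}$. Compton & Valiant (2025) study when the two-point testing rate can be attained without knowing the density, and show that it sometimes cannot. Our information measure is in the spirit of the smoothed one, but its resolution varies with position and is set by the link itself.

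In this paper, we characterize the optimal rate **link by link**. We proceed in four steps.

- After fixing the setting (§2), we define a Fisher information at finite resolution (§3).
- We construct one estimator whose risk is controlled by this quantity for every link (§4).
- We prove a nearly matching lower bound for each link, and determine how much knowing the link can help (§5).
- We compute the rate in several cases, including the example of Groeneboom and Hendrickx (§6).

## 2 Preliminaries

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$ from the model above. The dimension $d\ge2$ is fixed, $\|\alpha\|=1$, and $\psi:\mathbb R\to[0,1]$ is nondecreasing. We write $Z:=\langle\alpha,X\rangle$, denote the unit ball by $\mathbb B$, and call $I:=(-\frac12,\frac12]$ the **window**.

We measure probabilities on the variance-stabilizing scale
$$\Phi(p):=\arcsin\sqrt p,\qquad \varphi:=\Phi\circ\psi .$$
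For $B=(a,b]$, we set $|B|:=b-a$ and $\Delta(B):=\varphi(b)-\varphi(a)$. The concentric interval of length $k|B|$ is denoted $kB$. **Dyadic** intervals have the form $-\frac12+2^{-l}(i,i+1]$, with integers $l\ge0$ and $i$.

Our assumptions involve one known constant $A\ge2$.

- **(A1)** $X$ has a density $f\le A$ supported in $A\mathbb B$. On $\mathbb B$, $f$ is $A$-Lipschitz and at least $1/A$.
- **(A2)** $\psi(\frac12)-\psi(-\frac12)\ge1/A$.
- **(A3)** $\varphi$ is $A$-Lipschitz on $(-\infty,-\frac12]$ and on $[\frac12,\infty)$.

We use (A3) only for lower bounds. It ensures that the irregularities of the link lie in the window, where the design has mass. Unless stated otherwise, constants $c,C>0$ depend only on $d$ and $A$, and $n$ exceeds such a constant.

## 3 Fisher information at finite resolution

Up to constants, the Fisher information for a shift of the link is $\int\varphi'^2$. On $I$, this integral is the supremum of $\sum_B\Delta(B)^2/|B|$ over partitions. We cap each term. For $m\ge1$, define
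$$J_\psi(m):=\sup_{\mathcal P}\ \sum_{B\in\mathcal P}\min\Big\{\frac{\Delta(B)^2}{|B|},\ m\,\Delta(B)^4\Big\},$$
where $\mathcal P$ ranges over finite partitions of $I$ into intervals $(a,b]$. With $m$ samples, a rise of size $\Delta$ can only be located to within about $1/(m\Delta^2)$. The cap treats any shorter rise as if it had that length.

**Properties.** By definition, $J_\psi(m)$ is nondecreasing in $m$ and $J_\psi(m)/m$ is nonincreasing. Under (A2), $c\le J_\psi(m)\le Cm$.

We call **warp** an increasing bijection $\tau$ of $\mathbb R$ that is the identity outside $I$ and has all its difference quotients in $[\frac12,2]$. Replacing $\psi$ with $\psi\circ\tau$ preserves (A2) and (A3), and changes $J_\psi$ by a factor of at most $2$.

**Resolved intervals.** An interval $D$ is **resolved** at level $m$ if $m|D|\Delta(D)^2\ge1$. The same balance governs the pointwise error of isotonic regression (Cator, 2011).

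> **Lemma 1** (Evaluating the information)
>
> 1. For every partition $\mathcal Q$ of $I$,
> $$J_\psi(m)\le81\sum_{Q\in\mathcal Q}\Big(\frac{\Delta(Q)^2}{|Q|}+m\Delta(Q)^4\Big).$$
> 2. Assume (A2) and $m\ge A^2$. The set $\mathcal R$ of resolved dyadic subintervals of $I$ has at most $Cm^{1/3}$ elements, and
> $$cJ_\psi(m)\le\sum_{D\in\mathcal R}\frac1{m|D|^2}\le CJ_\psi(m).$$

We prove this in §A.1. The second claim suggests an estimator. A resolved interval of length $h$ determines the direction to within about $h$. Different intervals use different data, so their precisions $h^{-2}$ should add up.

## 4 One estimator for all links

We split the sample into four parts of size $n'=\lfloor n/4\rfloor$. For a small constant $c_0$, we set
$$\lambda:=(2d+4)\log n,\qquad m:=c_0n/\lambda,\qquad \varepsilon(h):=(mh)^{-1/2}.$$
For $E\subseteq\mathbb B$, let $N_E$ be the number of points of the current part in $E$, and let $\bar Y_E$ be their average label. Empty averages are zero. We write $\mathrm{err}(E):=\min\{\pi/2,\sqrt{\lambda/N_E}\}$.

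**Pilot direction.** We first discard the directions along which the labels are visibly not monotone, as in multiscale testing (Dümbgen & Spokoiny, 2001). Let $\mathcal N$ be a $1/n$-net of the sphere of size $O(n^{d-1})$. For $\beta,\gamma\in\mathcal N$ and $t,t_1,\dots,t_4\in[-1,1]\cap\frac1n\mathbb Z$, consider
$$E=\{x\in\mathbb B: t_1\le\langle\beta,x\rangle\le t_2,\ \langle\gamma,x\rangle\le t\},$$
$$E'=\{x\in\mathbb B: t_3\le\langle\beta,x\rangle\le t_4,\ \langle\gamma,x\rangle\ge t+2/n\}.$$
Using the first part, we reject $\gamma$ if some such pair satisfies
$$\Phi(\bar Y_E)-\Phi(\bar Y_{E'})>\mathrm{err}(E)+\mathrm{err}(E').$$
Let $\tilde\alpha$ be any surviving direction, and let $r$ be $1/n$ plus the diameter of the set of survivors.

> **Lemma 2** (Accuracy of the pilot)
>
> Assume (A1) and (A2). With probability at least $1-Cn^{-3}$, we have $\|\tilde\alpha-\alpha\|\le r\le1/70$. On the same event, $r\le h/10$ whenever some interval $B\subseteq[-\frac23,\frac23]$ of length $7h$ has $\Delta(B)\ge\varepsilon(h)/2$.

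The proof is in §A.2. From now on, we write $U:=\langle\tilde\alpha,X\rangle$ and $W:=X-U\tilde\alpha$.

**Choosing blocks.** A dyadic interval $D$ is **admissible** if $100D\subseteq[-\frac23,\frac23]$. For each admissible $D$ of length $h\ge10r$, let
$$E^\pm_D:=\{x\in\mathbb B:\langle\tilde\alpha,x\rangle\in D\pm2h\}.$$
Using the second part, we **mark** $D$ if $\Phi(\bar Y_{E_D^+})-\Phi(\bar Y_{E_D^-})\ge\frac34\varepsilon(h)$. We **keep** a marked $D$ if no shorter marked interval meets $25D$. For the kept intervals $D_1,D_2,\dots$, we set
$$h_j:=|D_j|,\qquad \varepsilon_j:=\varepsilon(h_j),\qquad y_j:=\bar Y_{E^+_{D_j}},\qquad \hat J:=\sum_j\frac{\varepsilon_j^2}{h_j}.$$

> **Lemma 3** (Properties of the blocks)
>
> Assume (A1) and (A2). With probability at least $1-Cn^{-3}$, the conclusions of Lemma 2 hold together with the following.
>
> 1. For all $j$, we have $h_j\ge10r$ and $\Delta(7D_j)\ge\varepsilon_j/2$. Moreover, $|\varphi-\Phi(y_j)|\le C\varepsilon_j$ on the closure of $11D_j$.
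> 2. No point lies in more than $11$ of the intervals $11D_j$. Moreover, $\sum_j\varepsilon_j\le C$ and $\sum_j\varepsilon_j^2h_j\le Cm^{-2/3}$.
> 3. $\hat J\ge cJ_\psi(m)$.

The proof is in §A.3.

**Pooling the blocks.** Let $\mu_j$ be the average of $W$ over the points of the third part with $U\in9D_j$ and $\|W\|\le\frac12$. Define
$$s_j:=\sqrt{y_j(1-y_j)}+\varepsilon_j,\qquad\omega_j:=\frac{\varepsilon_j}{s_jh_j}.$$
For $\theta$ in $\Theta:=\{\theta\perp\tilde\alpha:\|\theta\|\le2r\}$, let
$$g(\theta;X,Y):=\mathbf 1\{\|W\|\le\tfrac12\}\sum_j\omega_j\,\mathbf 1\{U+\langle\theta,W\rangle\in9D_j\}\,(y_j-Y)(W-\mu_j).$$
This is a blockwise analogue of the classical efficient score, in which $\omega_j$ replaces $\psi'/(\psi(1-\psi))$. We center both factors, as in Robinson (1988), so that the bias is a product of two errors.

Starting from $\theta_1=0$, we make one pass over the fourth part:
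$$\theta_{k+1}:=\Pi_\Theta\Big(\theta_k-\frac{2}{\kappa\hat J(k+1)}\,g(\theta_k;X_k,Y_k)\Big).$$
Here $\Pi_\Theta$ is the Euclidean projection and $\kappa=\kappa(d,A)$ is the constant in (3) below. The estimate $\hat\alpha$ is the normalization of $\tilde\alpha+\theta_{n'+1}$. If there is no survivor or no kept interval, we return any unit vector.

> **Proposition 1** (Risk bound for every link)
>
> Under (A1) and (A2),
> $$\mathbb E\|\hat\alpha-\alpha\|^2\le\frac{C}{nJ_\psi(n/\log n)}\le\frac{C\log n}{nJ_\psi(n)}.$$

We prove this in §A.4. The main point is that the integral of a monotone function over a sliding block is Lipschitz, with slope equal to the rise across the block. No derivative of $\psi$ is needed. For fixed $d$, the running time is polynomial in $n$ and is dominated by the pilot.

## 5 Optimality and the price of an unknown link

**A benchmark for each link.** Suppose that the learner is given the density $f$ and the link up to a warp. The best possible risk is then
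$$R_n(\psi):=\inf_{\check\alpha}\ \sup_{\alpha,\tau}\ \mathbb E_{\alpha,\psi\circ\tau}\|\check\alpha-\alpha\|^2,$$
where $\check\alpha$ may depend on $\psi$ and $f$. Such a learner knows the height of every jump and the order of every singularity.

> **Proposition 2** (Lower bound for every link)
>
> Under (A1)–(A3),
> $$R_n(\psi)\ge\frac{c}{nJ_\psi(n)}.$$

Since warps change $J_\psi$ by at most a factor $2$, Propositions 1 and 2 give
$$\frac{c}{nJ_\psi(n)}\le R_n(\psi)\le\sup_{\alpha,\tau}\mathbb E_{\alpha,\psi\circ\tau}\|\hat\alpha-\alpha\|^2\le\frac{C}{nJ_\psi(n/\log n)}.$$
The two ends differ by at most $C\log n$. They have the same order whenever $J_\psi(n/\log n)\asymp J_\psi(n)$.

**Hiding a tilt.** To prove Proposition 2 (§A.6), we move each piece of the link by an independent random amount, comparable to its resolution. The next lemma shows that this hides a small change of direction. We write $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$.

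> **Lemma 4** (Distance between mixtures)
>
> Draw a parameter $s$ and, independently, a Poisson process on $\mathcal X$ with finite intensity $\nu$. Label each point $x$ independently, with success probability $p_s(x)$ under $P$ and $p'_s(x)$ under $P'$. The parameter $s$ is not observed.
>
> Suppose that all values $\Phi(p_s(x))$ and $\Phi(p'_s(x))$ lie in one subinterval of $[\varepsilon,\frac\pi2-\varepsilon]$ of length at most $M\varepsilon$, and that $\nu(\mathcal X)\varepsilon^2\le M$. Then, with $C_M$ depending only on $M$,
> $$H^2(P,P')\le C_M\int\big(\mathbb E_s|\Phi(p'_s)-\Phi(p_s)|\big)^2d\nu .$$

We prove it in §A.5 by a second-moment computation in the style of Ingster & Suslina (2003). Convexity alone would put the square inside the expectation. That is much weaker when the link has jumps.

**Knowing the link exactly.** Let $R_n^{\mathrm{known}}(\psi)$ be the minimax risk over $\alpha$ when $\psi$ and $f$ are given. For regular links, it has the same order as $R_n(\psi)$. In general, the gap can be polynomial. Consider the staircase
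$$\psi_k(z):=\frac14+\frac1{2k}\,\#\Big\{1\le i\le k:\ -\frac12+\frac i{k+1}\le z\Big\}.$$

> **Proposition 3** (Price of an unknown link)
>
> Assume (A1).
>
> 1. For every link satisfying (A2) and (A3),
> $$\sup_\alpha\mathbb E\|\hat\alpha-\alpha\|^2\le Cn^{1/3}(\log n)\,R_n^{\mathrm{known}}(\psi).$$
> 2. For $k=\lceil n^{1/3}\rceil$, we have $R_n(\psi_k)\ge c/n$, whereas $R_n^{\mathrm{known}}(\psi_k\circ\tau)\le Cn^{-4/3}\log^2n$ for every warp $\tau$.

The proof is in §A.7. The worst-case price is therefore $n^{1/3}$ in squared error, or $n^{1/6}$ in error, up to logarithms.

## 6 Examples

### 6.1 Singular links

The table gives orders of magnitude, with constants that may depend on the example but not on $k$. A **power onset** of order $q$ means that $\varphi$ is absolutely continuous on $I$, vanishes up to an interior point $z_0$, and satisfies $\varphi'(z)\asymp(z-z_0)^{q/2-1}$ on $(z_0,\frac12]$. In particular, $\psi(z)\asymp(z-z_0)^q$ there.

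| Link on the window | $J_\psi(m)$ | Rate $(nJ_\psi(n))^{-1/2}$ |
|---|---|---|
| $\varphi$ absolutely continuous, $\int_I\varphi'^2<\infty$ | $1$ | $n^{-1/2}$ |
| Power onset, $q=1$ | $\log m$ | $(n\log n)^{-1/2}$ |
| Power onset, $0<q<1$ | $m^{(1-q)/(1+q)}$ | $n^{-1/(1+q)}$ |
| Staircase $\psi_k$ | $1+m/k^3$ | $\min\{n^{-1/2},\,k^{3/2}/n\}$ |
| Cantor function rising from $\frac14$ to $\frac34$ | $m^{\log(3/2)/\log12}$ | $n^{-\log18/(2\log12)}$ |

The computations are in §A.8. Under (A1)–(A3), our bounds match up to constants in the first two rows and up to $\sqrt{\log n}$ in the others.

### 6.2 Current status regression with uniform errors

In the example of Groeneboom & Hendrickx (2018), the variables $T,V,\xi$ are independent and uniform on $[0,1]$. We observe $(T,V,\mathbf 1\{\beta V+\xi\le T\})$, and the true slope is $\beta=\frac12$.

> **Corollary 1** (Exact rate for uniform errors)
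>
> An estimator that knows neither the error law nor the design density satisfies $\hat\beta-\beta=O_P((n\log n)^{-1/2})$, uniformly for $\beta$ near $\frac12$. No estimator is uniformly faster on a neighborhood of $\frac12$, even if both are known.

The proof is in §A.9. This identifies the optimal rate of the model. We do not analyze the particular estimators that they simulated.

## 7 Conclusion

We showed that a finite-resolution Fisher information governs how well the direction of a monotone single-index model can be estimated. One estimator adapts to it for all links, and knowing the link up to a warp gains at most a logarithmic factor. Knowing the link exactly can gain a factor $n^{1/6}$, and no more, up to logarithms. We leave open the remaining factor $\sqrt{\log n}$, the dependence on the dimension, and singularities at the edge of the design.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1 (Evaluating the information)

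**First claim.** Fix a partition $\mathcal P$. Each $B\in\mathcal P$ splits into at most three intervals, each either contained in one member of $\mathcal Q$ or a union of members. One piece $B'$ has $\Delta(B')\ge\Delta(B)/3$, so the term of $B$ is at most $81$ times the term of $B'$.

If $B'$ is a union of members, Cauchy–Schwarz gives $\Delta(B')^2/|B'|\le\sum_{Q\subseteq B'}\Delta(Q)^2/|Q|$. The pieces contained in a given $Q$ satisfy $\sum\Delta(B')^4\le\Delta(Q)^4$. Summing over the disjoint pieces proves the claim.

**Second claim.** Let $S$ be the sum in the statement. The interval $I$ is resolved, parents of resolved intervals are resolved, and sufficiently short intervals are not. The maximal unresolved dyadic intervals therefore form a finite partition of $I$. Each of them has a resolved parent and satisfies
$$\Delta(Q)^2/|Q|+m\Delta(Q)^4\le2/(m|Q|^2).$$
The first claim gives $J_\psi(m)\le CS$.

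Conversely, the minimal elements $D$ of $\mathcal R$ are disjoint, and each contributes at least $1/(m|D|^2)$ to $J_\psi(m)$. Adding all their ancestors multiplies the sum of these quantities by at most $4/3$. Hence $S\le\frac43J_\psi(m)$.

Finally, $\mathcal R$ has at most $\min\{1/h,\frac\pi2\sqrt{mh}\}$ elements of length $h$. Summing over dyadic $h$ gives $Cm^{1/3}$. ∎

### A.2 Proof of Lemma 2 (Accuracy of the pilot)

**Concentration.** Let $\bar Y$ be the average of $N$ independent Bernoulli variables with average mean $p$. Hoeffding (1963, Theorem 1) gives $\mathbb P(\bar Y\ge q)\le e^{-N\,\mathrm{kl}(q,p)}$ for $q\ge p$, and the same bound for the lower tail. By Jensen's inequality,
$$\mathrm{kl}(q,p)\ge-2\log\cos(\Phi(q)-\Phi(p))\ge(\Phi(q)-\Phi(p))^2.$$
Fix $E\subseteq\mathbb B$ and apply this conditionally on the features. With probability at least $1-3e^{-\lambda}$,
$$\inf_E\varphi(Z)-\mathrm{err}(E)\le\Phi(\bar Y_E)\le\sup_E\varphi(Z)+\mathrm{err}(E),\qquad \mathrm{err}(E)\le C\sqrt{\frac{\lambda}{n\,\mathrm{vol}(E)}}.\tag{1}$$
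The last inequality is Chernoff's bound for $N_E$ when $\mathbb EN_E\ge8\lambda$, and is trivial otherwise. There are $O(n^{2d+1})$ test sets, so (1) holds for all nonempty ones with probability at least $1-Cn^{-3}$. Sets without sample points never cause a rejection.

**The truth survives.** Let $\beta\in\mathcal N$ satisfy $\|\beta-\alpha\|\le1/n$. In any test of this direction, $Z\le t+1/n$ on $E$ and $Z\ge t+1/n$ on $E'$. By (1), $\beta$ is not rejected. Thus $\|\tilde\alpha-\alpha\|\le r$.

**Distant directions are rejected.** Suppose that $(a,b]\subseteq[-\frac23,\frac23]$ has length $\ell\le1/10$ and $n\ell\,\Delta((a,b])^2\ge C_1\lambda$, for a large constant $C_1$. Then $\ell\ge3/n$. We show that every $\gamma\in\mathcal N$ with $\|\gamma-\beta\|\ge36\ell$ is rejected, which gives $r\le73\ell$.

Write $\gamma=p\beta+qu$, with $u\perp\beta$ a unit vector and $q\ge0$. Choose grid intervals
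$$[t_1,t_2]\subseteq[b+1/n,\,b+2\ell],\qquad [t_3,t_4]\subseteq[a-2\ell,\,a-1/n],$$
each of length at least $\ell$. With $w$ ranging over $\beta^\perp$, define
$$F=\{v\beta+w:v\in[t_1,t_2],\ \|w+u/4\|\le\tfrac18\},\qquad F'=\{v\beta+w:v\in[t_3,t_4],\ \|w-u/4\|\le\tfrac18\}.$$
Both sets lie in $\mathbb B$ and have volume at least $c\ell$. Let $x\in F$ and $x'\in F'$.

- If $p\ge0$, then $q\ge\|\gamma-\beta\|/\sqrt2$, and $\langle\gamma,x'-x\rangle\ge q/4-5\ell\ge\ell$.
- If $p<0$, then $\langle\gamma,x'-x\rangle\ge q/4+|p|\ell\ge\ell$.

Some grid value $t$ therefore gives test sets $E\supseteq F$ and $E'\supseteq F'$. We have $Z\ge b$ on $E$ and $Z\le a$ on $E'$. For $C_1$ large, $\Delta((a,b])>2\,\mathrm{err}(E)+2\,\mathrm{err}(E')$, so (1) shows that $\gamma$ is rejected.

**Conclusion.** Let $B$ be as in the statement, and cut it into $5110$ pieces of length $\ell=h/730$. One piece has $\Delta\ge\varepsilon(h)/10220$, and hence $n\ell\Delta^2\ge cn/m=c\lambda/c_0$. This exceeds $C_1\lambda$ for small $c_0$, so $r\le73\ell=h/10$. By (A2), we may take $B=I$ and $h=1/7$, which gives $r\le1/70$. ∎

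### A.3 Proof of Lemma 3 (Properties of the blocks)

Condition on the first part and assume the conclusions of Lemma 2. There are $O(n)$ sets $E_D^\pm$, each of volume at least $c|D|$. With probability at least $1-Cn^{-3}$, (1) holds for all of them. For small $c_0$, it gives $\mathrm{err}(E_D^\pm)\le\varepsilon(|D|)/8$. Since $|U-Z|\le r$ on $\mathbb B$, every tested $D$ of length $h$ satisfies
$$\Delta(D)-\tfrac14\varepsilon(h)\le\Phi(\bar Y_{E_D^+})-\Phi(\bar Y_{E_D^-})\le\Delta(7D)+\tfrac14\varepsilon(h).$$
By Lemma 2, every admissible resolved interval has length at least $10r$, so it is tested. For admissible $D$, we conclude that
$$D\text{ resolved}\ \Longrightarrow\ D\text{ marked}\ \Longrightarrow\ \Delta(7D)\ge\varepsilon(|D|)/2 .$$

**First claim.** Only the bound on $|\varphi-\Phi(y_j)|$ remains. The interval $11D_j$ is a union of $22$ dyadic intervals of length $h_j/2$. They are admissible and, since $D_j$ is kept, unmarked. They are therefore unresolved, and $\Delta(11D_j)\le22\sqrt2\,\varepsilon_j$. Now apply (1) to $E^+_{D_j}$.

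**Second claim.** If $h_i<h_j$ and $11D_i$ meets $11D_j$, then $D_i$ meets $25D_j$, which is impossible. Among intervals of equal length, the overlap is at most $11$. Hence $\sum_jh_j\le C$ and $\sum_j\varepsilon_j\le2\sum_j\Delta(7D_j)\le C$. Since $\varepsilon_j^2h_j=1/m$, Hölder's inequality gives
$$\sum_j\varepsilon_j^2h_j=m^{-2/3}\sum_j\varepsilon_j^{2/3}h_j^{1/3}\le Cm^{-2/3}.$$

**Third claim.** If a marked $D$ is not kept, some shorter marked interval has its center within $13|D|$ of the center of $D$. Iterating, we reach a kept $D_j$ with $h_j\le|D|$ and center within $26|D|$. Each $D_j$ is reached from at most $53$ intervals of each length. Therefore
$$\sum_{D\text{ marked}}\frac1{m|D|^2}\le C\sum_j\frac1{mh_j^2}=C\hat J.$$
Every resolved dyadic $D\subseteq I$ with $|D|\le2^{-9}$ is admissible, hence marked. The longer ones contribute $O(1/m)$ to the sum in Lemma 1. Since $J_\psi(m)\ge c$, the claim follows. ∎

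### A.4 Proof of Proposition 1 (Risk bound for every link)

Condition on the first two parts and assume the conclusions of Lemma 3. Let $\rho:=\langle\alpha,\tilde\alpha\rangle\ge1-r^2/2$ and $\theta^\star:=\alpha/\rho-\tilde\alpha$. Then $\theta^\star\in\Theta$. Normalization is $1$-Lipschitz outside the open unit ball, so $\|\hat\alpha-\alpha\|\le\|\theta_{n'+1}-\theta^\star\|$.

**Local scales.** Let $\Gamma_j$ be the increment of $\psi$ over $7D_j$. We claim that, for $z\in11D_j$,
$$|\psi(z)-y_j|\le Cs_j\varepsilon_j,\qquad \mathbb E[(Y-y_j)^2\mid Z=z]\le Cs_j^2,\qquad \Gamma_j\ge cs_j\varepsilon_j.\tag{2}$$
We use the identities
$$\sin^2b-\sin^2a=\sin(b-a)\sin(a+b),\qquad 2\sqrt{p(1-p)}=\sin2\Phi(p).$$
The first two bounds follow from these, from $|\varphi(z)-\Phi(y_j)|\le C\varepsilon_j$ and from $\varepsilon_j\le\pi$. For the third, let $a\le b$ be the values of $\varphi$ at the endpoints of $7D_j$. Then $\sin(a+b)\ge\sin(b-a)\ge c\varepsilon_j$. Also, $\sin(a+b)\ge\sin2\Phi(y_j)-C\varepsilon_j$. Together these give $\sin(a+b)\ge cs_j$.

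**Mean of the update.** Condition also on the third part. Fix $\theta\in\Theta$, and write $e:=\theta-\theta^\star$ and $T:=U+\langle\theta,W\rangle$. Then $Z=\rho(T-\langle e,W\rangle)$. All integrals in $w$ below are over $\{w\perp\tilde\alpha:\|w\|\le\frac12\}$, where $|\langle e,w\rangle|\le2r$.

For $t$ in the closure of $9D_j$ and $|v|\le2r$, we have $|\rho(t+v)-t|\le3r<h_j$. This has two consequences. First, $Z\in11D_j$ whenever block $j$ contributes to $g$. Second, the Lipschitz function
$$\Psi_j(v):=\int_{9D_j}\psi(\rho(t+v))\,dt$$
satisfies $\Psi_j'\ge\Gamma_j$ almost everywhere on $[-2r,2r]$.

Let $t_j$ be the center of $D_j$, let $f_j(w):=f(t_j\tilde\alpha+w)$, and let $\mu_j^\circ:=\int wf_j/\int f_j$. For $t\in9D_j$, the density of $(T,W)$ at $(t,w)$ is
$$f\big((t-\langle\theta,w\rangle)\tilde\alpha+w\big)=f_j(w)+O(h_j),$$
because the points involved lie in $\mathbb B$. Replace this density with $f_j$, and $\mu_j$ with $\mu_j^\circ$. By (2),
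$$\Big\|\mathbb E g(\theta)+\sum_j\omega_j\int\Psi_j(-\langle e,w\rangle)(w-\mu_j^\circ)f_j(w)\,dw\Big\|\le\zeta,\qquad \zeta:=C\sum_j\varepsilon_j^2\big(h_j+\|\mu_j-\mu_j^\circ\|\big).$$
Set $v=-\langle e,w\rangle$ and $\bar v=-\langle e,\mu_j^\circ\rangle$. Since $f_j\ge1/A$,
$$\int\Psi_j(v)(v-\bar v)f_j=\int(\Psi_j(v)-\Psi_j(\bar v))(v-\bar v)f_j\ge\Gamma_j\int(v-\bar v)^2f_j\ge c\,\Gamma_j\|e\|^2.$$
By (2), $\omega_j\Gamma_j\ge c\varepsilon_j^2/h_j$. Hence, for some $\kappa=\kappa(d,A)>0$,
$$\langle e,\mathbb Eg(\theta)\rangle\ge\kappa\hat J\|e\|^2-\zeta\|e\|.\tag{3}$$

**Second moment.** The bounded overlap of the blocks and (2) give
$$\mathbb E\|g(\theta)\|^2\le C\sum_j\omega_j^2h_js_j^2=C\hat J.$$

**Recursion.** We use the weighting of Lacoste-Julien et al. (2012). Let $u_k$ be the conditional expectation of $\|\theta_k-\theta^\star\|^2$. Projection is nonexpansive, and $2\zeta\|e\|\le\kappa\hat J\|e\|^2+\zeta^2/(\kappa\hat J)$. Therefore
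$$u_{k+1}\le\frac{k-1}{k+1}\,u_k+\frac{2\zeta^2}{(k+1)\kappa^2\hat J^2}+\frac{C}{(k+1)^2\hat J}.$$
Multiplying by $k(k+1)$ and summing over $k\le n'$ yields
$$u_{n'+1}\le\frac{C\zeta^2}{\hat J^2}+\frac{C}{n\hat J}.$$

**Bias.** The number of points averaged in $\mu_j$ is binomial with mean at least $cnh_j$, and their common mean is $\mu_j^\circ+O(h_j)$. Thus $\mathbb E\|\mu_j-\mu_j^\circ\|^2\le C/(nh_j)+Ch_j^2$. Minkowski's inequality and Lemma 3 give
$$(\mathbb E\zeta^2)^{1/2}\le C\sum_j\varepsilon_j^2h_j+\frac C{\sqrt n}\sum_j\varepsilon_j\Big(\frac{\varepsilon_j^2}{h_j}\Big)^{1/2}\le Cm^{-2/3}+C\sqrt{\hat J/n}\le C\sqrt{\hat J/n},$$
where the last step uses $\hat J\ge c$.

The conditional risk is therefore at most $C/(n\hat J)\le C/(nJ_\psi(m))$. The failure event adds $Cn^{-3}$, which is smaller because $J_\psi(m)\le Cn$. The monotonicity of $J_\psi(m)$ and of $J_\psi(m)/m$ gives both stated bounds. ∎

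### A.5 Proof of Lemma 4 (Distance between mixtures)

In this proof, constants depend only on $M$. Write $p_s(y|x)$ for the probability of label $y$, and let
$$\bar p(y|x):=\exp\mathbb E_s\log p_s(y|x).$$
Our reference is the Poisson process on $\mathcal X\times\{0,1\}$ with intensity $\bar\nu:=\bar p\,\nu$. Inner products are in $L^2(\bar\nu)$. Define
$$a_s:=p_s/\bar p-1,\qquad b_s:=(p_s'-p_s)/\bar p,\qquad d_s:=|\Phi(p_s')-\Phi(p_s)|.$$
The square roots of the label probabilities are sines and cosines of angles in the given interval. For each $y$, all these probabilities, and $\bar p$, are therefore within constant factors of one another. It follows that
$$\sqrt{\bar p}\,|a_s|\le C\varepsilon,\qquad \sqrt{\bar p}\,|b_s|\le Cd_s\le C\varepsilon.\tag{4}$$

A Poisson process with intensity $(1+a)\bar\nu$ has density $L_a=e^{-\int a\,d\bar\nu}\prod_i(1+a(x_i,y_i))$ with respect to the reference. These densities satisfy $\mathbb E_{\mathrm{ref}}L_aL_b=e^{\langle a,b\rangle}$.

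By construction, $\mathbb E_s\log(1+a_s)=0$. Hence $\mathbb E_sa_s\le C\,\mathbb E_sa_s^2$, and Jensen's inequality gives the pointwise bound
$$\mathbb E_sL_{a_s}\ge\exp\Big(-\mathbb E_s\int a_s\,d\bar\nu\Big)\ge e^{-C\varepsilon^2\nu(\mathcal X)}\ge c.$$
Let $t$ be an independent copy of $s$. Then
$$H^2(P,P')\le\chi^2(P'\|P)\le C\,\mathbb E_{\mathrm{ref}}\big(\mathbb E_sL_{a_s+b_s}-\mathbb E_sL_{a_s}\big)^2=C\,\mathbb E_{s,t}\Big[e^{\langle a_s,a_t\rangle}\big(e^{u+v+w}-e^u-e^v+1\big)\Big],$$
where $u=\langle b_s,a_t\rangle$, $v=\langle a_s,b_t\rangle$ and $w=\langle b_s,b_t\rangle$. By (4), all four inner products are bounded. The last factor equals $(e^u-1)(e^v-1)+e^{u+v}(e^w-1)$, so it is at most $C(|u||v|+|w|)$. Again by (4),
$$|u|\le C\varepsilon\int d_s\,d\nu,\qquad|v|\le C\varepsilon\int d_t\,d\nu,\qquad|w|\le C\int d_sd_t\,d\nu.$$
Let $\bar d:=\mathbb E_sd_s$. Independence of $s$ and $t$, followed by Cauchy–Schwarz, gives
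$$H^2(P,P')\le C\varepsilon^2\Big(\int\bar d\,d\nu\Big)^2+C\int\bar d^{\,2}d\nu\le C\int\bar d^{\,2}d\nu.\qquad∎$$

### A.6 Proof of Proposition 2 (Lower bound for every link)

We use that $H^2$ is jointly convex and subadditive over products, and that $H$ is a metric dominating total variation. For two labelled Poisson processes with the same intensity $\nu$ and fixed label probabilities $p,p'$, we also have $H^2\le\int(\Phi(p)-\Phi(p'))^2d\nu$.

**A graded partition.** We consider dyadic subintervals of $I$ and resolution level $n$. Call $D$ *active* if $D$, or a neighbor of the same length, is resolved. Parents of active intervals are active. Let $Q_1,\dots,Q_N$ be the maximal inactive intervals, from left to right. In this proof, $h_j:=|Q_j|$ and $\varepsilon_j:=(nh_j)^{-1/2}$.

The $Q_j$ partition $I$, are unresolved and have active parents. Lemma 1 gives
$$\Delta(Q_j)\le\varepsilon_j,\qquad N\le Cn^{1/3},\qquad\sum_jh_j^{-2}\le CnJ_\psi(n).\tag{5}$$

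Adjacent lengths differ by a factor of at most $2$. Indeed, suppose that two members $Q,Q'$ are adjacent and $|Q'|\le|Q|/4$. The parent of $Q'$ and its neighbors each lie in $Q$ or in a neighbor of $Q$ of length $|Q|$. One of them is resolved, which makes $Q$ active, a contradiction.

Write $Q_j^{(k)}:=Q_{j-k}\cup\dots\cup Q_{j+k}$. Call $j$ *regular* if $4\le j\le N-3$ and $\varepsilon_j\le\varphi\le\frac\pi2-\varepsilon_j$ on $Q_j^{(3)}$.

There are at most $C$ irregular indices of each length $h$. To see this, put $\varepsilon=(nh)^{-1/2}$ and consider those for which $\varphi<\varepsilon$ somewhere on $Q_j^{(3)}$. Let $z$ be such a point for the rightmost one. It lies within $14h$ of that interval. Each $Q_j$ of length $h$ has a resolved interval of length $2h$ in its $3h$-neighborhood, and each resolved interval serves at most six indices. For all but $C$ of our indices, this resolved interval lies to the left of $z$. It has increment at least $\varepsilon/\sqrt2$, while $\varphi(z)<\varepsilon$, so there is at most one such interval. The case $\varphi>\frac\pi2-\varepsilon$ is symmetric.

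Summing over dyadic lengths gives
$$\sum_{j\text{ irregular}}\frac1{h_j}\le\frac C{\min_jh_j}\le C\sqrt{nJ_\psi(n)}.\tag{6}$$

**Two directions and a random warp.** Let $\delta:=c_1(nJ_\psi(n))^{-1/2}$, with $c_1$ small. By (5), we may assume $A\delta\le\min_jh_j/8$. Set
$$\alpha_\pm:=\frac{(1,\pm\delta,0,\dots,0)}{\sqrt{1+\delta^2}},\qquad (z,w):=\frac{(x_1,x_2)}{\sqrt{1+\delta^2}},$$
so that $\langle\alpha_\pm,x\rangle=z\pm\delta w$.

For regular $j$, let $b_j$ be the continuous function that equals $h_j$ on $Q_j$, is affine on $Q_{j\pm1}$ and vanishes elsewhere. Draw independent $s_j$, uniform on $[-\frac1{40},\frac1{40}]$, and set
$$\tau_s(z):=z+\sum_js_jb_j(z).$$
Its slopes lie in $[0.9,1.1]$, so it is a warp. On $Q_k$, we have $|\tau_s(z)-z|\le h_k/8$. For $z\in Q_k$ and $|w|\le A$, both $\tau_s(z)$ and $\tau_s(z\pm\delta w)$ are therefore within $3h_k/8$ of $z$.

**Poissonization.** In the coordinates $(z,w,x_3,\dots,x_d)$, the design density is at most $2A$. Thinning a labelled Poisson process of intensity $4An$ on $[-A,A]^d$ produces a $\mathrm{Poisson}(2n)$ number of observations from our model. This number is at least $n$ with probability tending to one.

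The last $d-2$ coordinates carry no information. It thus suffices to compare labelled Poisson processes of constant intensity $Cn$ on $[-A,A]^2$. For $S\subseteq\mathbb R$, let $P_S$ be the mixture over $s$ in which the label probability is
$$\psi\big(\tau_s(z+\delta w\,\mathbf 1\{z\in S\})\big).$$
Then $P_{\mathbb R}$ corresponds to $\alpha_+$. We pass from $P_\emptyset$ to $P_{\mathbb R}$ in six steps.

**Irregular intervals.** Let $\mathcal S$ be a set of indices containing $1$ and $N$, and let $S:=I^c\cup\bigcup_{j\in\mathcal S}Q_j$. Condition on $s$. For any nondecreasing $\chi$,
$$\int_a^b\big(\chi(z+A\delta)-\chi(z-A\delta)\big)^2dz\le2A\delta\,\big(\chi(b+A\delta)-\chi(a-A\delta)\big)^2.$$
Apply this to $\chi=\varphi\circ\tau_s$ on each $Q_j$ with $j\in\mathcal S$, and on the two intervals of length $A\delta$ adjacent to $I$. The increments on the right are at most $C\varepsilon_j$, with an additional $C\delta$ at the two ends of $I$. On the rest of $I^c$, (A3) bounds the integrand by $C\delta^2$. We obtain
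$$H^2(P_\emptyset,P_S)\le C\delta\sum_{j\in\mathcal S}\frac1{h_j}+Cn\delta^2.\tag{7}$$
In the first step, we take $\mathcal S$ to be the irregular indices. By (6) and $J_\psi(n)\ge c$, the right side is at most $Cc_1$.

**Regular intervals.** In each of the five remaining steps, we add to $S$ the regular $Q_j$ from one residue class modulo $5$. Condition on the $s_k$ outside that class.

The variable $s_j$ affects labels only in $\mathcal X_j:=Q_j^{(2)}\times[-A,A]$, and these strips are disjoint within a class. The laws before and after the step therefore factor over the strips and agree outside them. On $\mathcal X_j$, the link is evaluated only in $Q_j^{(3)}$. By regularity and (5), Lemma 4 applies with $\varepsilon=\varepsilon_j$ and $M=C$.

Within $\mathcal X_j$, the step changes label probabilities only for $z\in Q_j$. On the scale $\Phi$, the change is at most
$$\varphi(\tau_s(z)+2A\delta)-\varphi(\tau_s(z)-2A\delta).$$
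As $s_j$ varies, $\tau_s(z)$ is uniform on an interval of length $h_j/20$. The mean change is thus at most $C\delta\,\Delta(Q_j^{(1)})/h_j\le C\delta\varepsilon_j/h_j$. Lemma 4 bounds the contribution of the strip by
$$Cnh_j(\delta\varepsilon_j/h_j)^2=C\delta^2/h_j^2.$$
By (5), each of the five steps has $H^2\le Cc_1^2$.

**Conclusion.** We have shown $H(P_\emptyset,P_{\mathbb R})\le C\sqrt{c_1}$. The same argument applies to $\alpha_-$, with the same $P_\emptyset$. For small $c_1$, the two mixtures of $n$-sample laws are within $1/2$ in total variation. Since $\|\alpha_+-\alpha_-\|\ge\delta$, every estimator has error at least $\delta/2$ with probability at least $1/4$ under one of them. Hence $R_n(\psi)\ge\delta^2/16$. ∎

### A.7 Proof of Proposition 3 (Price of an unknown link)

**First claim.** Bound (7) holds conditionally on $s$, and in particular for $s=0$. Apply it with all indices. By (5) and Cauchy–Schwarz,
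$$H^2\le C\delta\,n^{1/6}\sqrt{nJ_\psi(n)}+Cn\delta^2.$$
Taking $\delta=c_1n^{-1/6}(nJ_\psi(n))^{-1/2}$ gives $R_n^{\mathrm{known}}(\psi)\ge cn^{-1/3}/(nJ_\psi(n))$. We conclude with Proposition 1.

**Second claim.** By §A.8, $J_{\psi_k}(n)\le C$. Proposition 2 then gives the lower bound.

For the upper bound, let $\psi=\psi_k\circ\tau$ be known. Any two distinct values of $\psi$ differ by at least $1/(2k)$. By symmetry, $\int_{\mathbb B}x\,\psi(\langle\alpha,x\rangle)\,dx=c_\psi\alpha$, and (A2) gives $c_\psi\ge c$. The laws of one observation therefore satisfy
$$H^2(P_\alpha,P_{\alpha'})\ge\frac ck\int_{\mathbb B}|\psi(\langle\alpha,x\rangle)-\psi(\langle\alpha',x\rangle)|\,dx\ge\frac ck\|\alpha-\alpha'\|.$$

Maximize the likelihood over an $n^{-4}$-net of the sphere of polynomial size. Moving $\alpha$ to its nearest net point changes the sample law by at most $Cnk\cdot n^{-4}\le Cn^{-2}$ in total variation. We may thus assume that $\alpha$ lies in the net.

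Apply Markov's inequality to the square root of the likelihood ratio. A net point $\alpha'$ has likelihood at least that of $\alpha$ with probability at most $e^{-cn\|\alpha-\alpha'\|/k}$. By a union bound, the error is at most $Ck\log n/n$ with probability at least $1-Cn^{-2}$. This gives the stated risk. ∎

### A.8 Computation of the examples

We bound $J_\psi(m)$ from below by its definition, and from above by the first claim of Lemma 1.

**Finite information.** Cauchy–Schwarz gives $c\le J_\psi(m)\le\int_I\varphi'^2$.

**Power onset.** Let $h=m^{-1/(1+q)}$. For $i\ge0$, each interval $z_0+(2^ih,2^{i+1}h]$ inside $I$ contributes order $(2^ih)^{q-1}$. For the upper bound, use $(z_0,z_0+h]$ as one interval and let the mesh tend to zero elsewhere. This gives order at most $h^{q-1}+\int_h^1t^{q-2}dt$. Both bounds have order $\log m$ for $q=1$, and $h^{q-1}$ for $q<1$.

**Staircase.** The whole window contributes at least $c$. Very short intervals around the jumps contribute at least $cm/k^3$. For the upper bound when $k^3\le m$, use intervals of length $k^2/(2m)$ around the jumps, together with the flat gaps between them. When $k^3>m$, use equal intervals of length of order $m^{-1/3}$, on which $\Delta\le Cm^{-1/3}$.

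**Cantor function.** Choose $l$ with $12^l\asymp m$. Use the $2^l$ intervals of generation $l$ and the flat gaps between them. The former have length $3^{-l}$ and increment of order $2^{-l}$. Both bounds have order $(3/2)^l$. ∎

### A.9 Proof of Corollary 1 (Exact rate for uniform errors)

Let $F_0(u):=\min\{1,\max\{0,u\}\}$. The features $X=(2T-1,2V-1)$ are uniform on $[-1,1]^2$ and satisfy (A1). The model holds with
$$\alpha=\frac{(1,-\beta)}{\sqrt{1+\beta^2}},\qquad\psi(z)=F_0\Big(\frac{\sqrt{1+\beta^2}\,z+1-\beta}2\Big).$$
At $\beta=\frac12$, the link leaves zero at $z_0=-1/\sqrt5$, an interior point of $I$, and stays away from one on $I$. Uniformly for $\beta$ near $\frac12$, it therefore satisfies (A2) and has a power onset of order $1$. Proposition 1 gives $\mathbb E\|\hat\alpha-\alpha\|^2\le C/(n\log n)$. The estimator $\hat\beta:=-\hat\alpha_2/\hat\alpha_1$ has the stated rate.

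For the lower bound, let $\varphi_0:=\Phi\circ F_0$. The variable $T-\beta V$ has density at most one and $|V|\le1$. For small $\delta>0$, the laws of one observation thus satisfy
$$H^2(P_\beta,P_{\beta+\delta})\le\int\big(\varphi_0(u+\delta)-\varphi_0(u-\delta)\big)^2du\le C\delta^2\log(1/\delta).$$
With $\delta=c(n\log n)^{-1/2}$ and $c$ small, the two $n$-sample laws are within $1/2$ in total variation. Every estimator then has error at least $\delta/2$ with probability at least $1/4$ under one of them. ∎
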